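# Weighted Means and a Short Proof of the Wu–Cheng–Qu Strong Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wu, Cheng, and Qu on approximating, in a Hilbert space, a common solution of a fixed-point problem for a nonexpansive mapping, a monotone equilibrium problem, and an inclusion for the sum of an inverse strongly monotone and a maximal monotone operator. The proof uses weighted means of the iterates and needs no estimate comparing consecutive iterates. We keep the existence of a common solution, Wittmann's conditions on the anchoring coefficients, and the original bounds on the resolvent parameters. The bounded variation of those parameters is no longer needed.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. Let $S:C\to C$ be nonexpansive, that is, $1$-Lipschitzian, and write $\mathrm{Fix}(S)$ for its fixed-point set. Halpern [1] proposed the iteration
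$$x_{n+1}=\beta_n\omega+(1-\beta_n)Sx_n,\qquad \omega,x_1\in C. \tag{1}$$
Wittmann [2] proved its strong convergence when $\mathrm{Fix}(S)\ne\emptyset$ and
$$\{\beta_n\}\subset(0,1),\qquad \beta_n\to0,\qquad \sum_n\beta_n=\infty,\qquad \sum_n|\beta_{n+1}-\beta_n|<\infty. \tag{2}$$
Yamada [3] replaced the factor $1-\beta_n$ by $I-\beta_nV$, with $V$ strongly monotone and Lipschitzian.

For $f:C\times C\to\mathbb R$, put $\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}$. The usual hypotheses on this equilibrium problem [4] are that, for all $x,y,z\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Next, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $\mathrm{dom}(B)\subset C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$. Suppose that
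$$\Omega:=(A+B)^{-1}0\cap\mathrm{Fix}(S)\cap\mathrm{EP}(f)\neq\emptyset .$$
Wu, Cheng, and Qu [5, Theorem 9] studied the scheme
$$\begin{aligned}
&u_n\in C,\qquad f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
&x_{n+1}=\beta_n\omega+(I-\beta_nV)\big[\alpha_nx_n+(1-\alpha_n)J_{\lambda_n}(I-\lambda_nA)Su_n\big].
\end{aligned}\tag{3}$$
They obtained strong convergence to a point of $\Omega$ under (2), the bounds $0<a\le\lambda_n\le b<2\alpha$ and $r_n\ge c>0$, a restriction on the constants of $V$, and
$$\sum_n\alpha_n<\infty,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty,\qquad\sum_n|r_{n+1}-r_n|<\infty. \tag{4}$$

Their proof follows the established pattern; compare [6, 7]. One estimates how the resolvents depend on their parameters and deduces $x_{n+1}-x_n\to0$ from a lemma on recursive inequalities. One then applies demiclosedness and uses the recursion lemma again. The shortest alternative known to us is to quote Aoyama and Kimura [8, Theorem 3.3], whose result rests on [9]. That route contains the same argument inside the quoted theorem, and the parameter estimates are still needed to check its hypotheses. Other methods are available for averaged mappings [10, 11], but the mapping in brackets in (3) need not be averaged uniformly in $n$.

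In this paper we leave out the comparison of consecutive iterates altogether. Unrolling the basic inequality for $\|x_n-z_0\|^2$, where $z_0$ is the expected limit, produces a weighted mean of the iterates. It therefore suffices to show that the weak cluster points *of these means* lie in $\Omega$. Under (2) the means annihilate telescoping terms, and this replaces $x_{n+1}-x_n\to0$. Since resolvents at different indices are never compared, (4) can be replaced by $\sup_n\alpha_n<1$.

Several ingredients are classical. Finding a fixed point by averaging a telescoping inequality is the idea of the ergodic theorems of Baillon [12] and Brézis and Browder [13]. Passty [14] averaged monotonicity inequalities in a similar way. Means also occur in work on Halpern's method: Shimizu and Takahashi [15] built them into the algorithm, and Shioji and Takahashi [16] used Banach limits together with $x_{n+1}-x_n\to0$. Our contribution is to use the means generated by the recursion itself in place of that property. To our knowledge, this argument and the resulting weakening of (4) are new.

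## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. The hypothesis on $A$ means that $\alpha>0$ and $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We call $V:H\to H$ $\overline\gamma$-strongly monotone if $\langle x-y,Vx-Vy\rangle\ge\overline\gamma\|x-y\|^2$ on $H$.

Besides the contraction principle, we use only these textbook facts [17].

- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, and lower semicontinuous convex functions on them are weakly lower semicontinuous.
- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$.
- For $\lambda>0$, the resolvent $J_\lambda$ is single valued and defined on all of $H$.

Under (A1)–(A4), a point $u_n$ as in (3) exists for every $x_n\in H$ and $r_n>0$ [4]. This only ensures that the scheme can be run; our proof applies to any sequences satisfying (3).

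The first lemma says that certain means are strongly regular in the sense of Lorentz [18].

**Lemma 1.** *Let $\{t_n\}$ satisfy the conditions imposed on $\{\beta_n\}$ in (2). Put*
$$\pi_0=1,\qquad\pi_n=\frac{\pi_{n-1}}{1-t_n},\qquad m_n=\pi_n-\pi_{n-1}=t_n\pi_n .$$
*For a bounded sequence $\{\xi_k\}$ in $\mathbb R$ or $H$, form the convex combinations*
$$M_n(\xi_k)=\frac1{\pi_n-1}\sum_{k=1}^nm_k\xi_k .$$
*Then $\pi_n\uparrow\infty$, and*

(i) *$M_n(\xi_k)\to\xi$ whenever $\xi_k\to\xi$;*

(ii) *$M_n(\xi_k-\xi_{k+1})\to0$.*

*Proof.* We have $\pi_n-1=\sum_{k\le n}m_k\ge\sum_{k\le n}t_k\to\infty$. So the weight of each fixed index tends to zero, which gives (i). Summation by parts gives
$$\sum_{k=1}^nm_k(\xi_k-\xi_{k+1})=m_1\xi_1-m_n\xi_{n+1}+\sum_{k=1}^{n-1}(m_{k+1}-m_k)\xi_{k+1}.$$
Here $m_n=t_n\pi_n=o(\pi_n)$ and
$$m_{k+1}-m_k=t_{k+1}m_{k+1}+(t_{k+1}-t_k)\pi_k .$$
Now $\sum_{k\le n}t_km_k=o(\pi_n)$ by (i), and $\sum_{k<n}|t_{k+1}-t_k|\,\pi_k/\pi_n\to0$ by dominated convergence. This proves (ii). □

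The second lemma is the standard computation for a forward-backward step.

**Lemma 2.** *Let $v,p\in C$ and $\lambda,\mu>0$, and put $h=J_\lambda(I-\lambda A)v$ and $q=J_\mu(I-\mu A)p$. Then*
$$\Big\langle h-q,\ \frac{v-h}{\lambda}-\frac{p-q}{\mu}\Big\rangle\ge-\frac1{4\alpha}\|(v-h)-(p-q)\|^2. \tag{5}$$
*Moreover, $q=p$ if and only if $p\in(A+B)^{-1}0$.*

*Proof.* By definition, $(v-h)/\lambda-Av\in Bh$ and $(p-q)/\mu-Ap\in Bq$. The last assertion follows, since this inclusion determines $q$. Put $g=(v-h)-(p-q)$, so that $h-q=v-p-g$. As $B$ is monotone, the left side of (5) is at least
$$\langle v-p-g,Av-Ap\rangle\ge\alpha\|Av-Ap\|^2-\|g\|\,\|Av-Ap\|\ge-\frac{\|g\|^2}{4\alpha}.\qquad\square$$

## 3. Strong Convergence Theorems

We first prove the theorem under the weaker hypotheses and then recover its original form.

**Theorem 3.** *Let $S:C\to C$ be nonexpansive, $A:C\to H$ be $\alpha$-inverse strongly monotone, $B$ be maximal monotone with $\mathrm{dom}(B)\subset C$, and $f$ satisfy (A1)–(A4). Assume $\Omega\ne\emptyset$. Let $V:H\to H$ be $\overline\gamma$-strongly monotone and $L$-Lipschitzian, with $\overline\gamma,L>0$. Given $\omega,x_1\in H$, generate $\{x_n\}$ by (3), where*

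- (C1) $0\le\alpha_n\le d<1$;
- (C2) *$\{\beta_n\}$ satisfies (2);*
- (C3) $0<a\le\lambda_n\le b<2\alpha$;
- (C4) $r_n\ge c>0$.

*Then $\{x_n\}$ converges strongly to a point $z_0\in\Omega$, and $\langle\omega-Vz_0,y-z_0\rangle\le0$ for all $y\in\Omega$.*

*Proof.* Let $K$ be the closed convex hull of $\Omega$, and write
$$v_n=Su_n,\qquad h_n=J_{\lambda_n}(I-\lambda_nA)v_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)h_n,$$
$$e_n=\big(\|x_n-u_n\|^2+\|v_n-h_n\|^2+\|h_n-y_n\|^2\big)^{1/2}.$$
Constants in $O(\cdot)$ do not depend on the index.

*Step 1. Show that, for some $\kappa>0$,*
$$\|y_n-z\|^2\le\|x_n-z\|^2-\kappa e_n^2\qquad\forall z\in K. \tag{6}$$

By (3) and (A2),
$$r_nf(y,u_n)\le\langle u_n-y,x_n-u_n\rangle\qquad\forall y\in C. \tag{7}$$
Let $z\in\Omega$. Then (7) gives $\langle u_n-z,x_n-u_n\rangle\ge0$, and (5) with $p=q=z$ gives $\langle h_n-z,v_n-h_n\rangle\ge-\frac b{4\alpha}\|v_n-h_n\|^2$. Put $\theta=1-b/(2\alpha)\in(0,1)$. Expanding squares, we get
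$$\|h_n-z\|^2+\theta\|v_n-h_n\|^2\le\|v_n-z\|^2\le\|u_n-z\|^2\le\|x_n-z\|^2-\|x_n-u_n\|^2 .$$
Insert this in the identity
$$\|y_n-z\|^2=\alpha_n\|x_n-z\|^2+(1-\alpha_n)\big(\|h_n-z\|^2-\alpha_n\|x_n-h_n\|^2\big).$$
Since $\alpha_n\|x_n-h_n\|^2\ge\|h_n-y_n\|^2$, we obtain (6) for $z\in\Omega$, with $\kappa=(1-d)\theta$. It extends to $K$ because $\|y_n-z\|^2-\|x_n-z\|^2$ is continuous and affine in $z$.

*Step 2. Choose $z_0$, and show that the residuals tend to zero in mean.*

Discarding finitely many terms, assume $\beta_nL^2\le\overline\gamma$ and $t_n:=\overline\gamma\beta_n/2<1$. Let $\pi_n,m_n,M_n$ be as in Lemma 1. Since $1-2\overline\gamma\beta_n+L^2\beta_n^2\le1-2t_n\le(1-t_n)^2$, the mapping $I-\beta_nV$ is $(1-t_n)$-Lipschitzian. Hence $x\mapsto P_K(\beta_1\omega+(I-\beta_1V)x)$ has a fixed point $z_0\in K$, and
$$\langle\omega-Vz_0,y-z_0\rangle\le0\qquad\forall y\in K. \tag{8}$$
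By (3) and (6),
$$\big\|x_{n+1}-z_0-\beta_n(\omega-Vz_0)\big\|=\big\|(I-\beta_nV)y_n-(I-\beta_nV)z_0\big\|\le(1-t_n)\|x_n-z_0\|. \tag{9}$$
Induction gives $\|x_n-z_0\|\le\max\{\|x_1-z_0\|,\,2\|\omega-Vz_0\|/\overline\gamma\}$. By (6), $y_n$ and $e_n$ are then bounded, and so are $u_n,v_n,h_n$.

Put $s_k=\|x_k-z_0\|^2$. As $x_{k+1}-y_k=\beta_k(\omega-Vy_k)=O(\beta_k)$, inequality (6) yields
$$\kappa e_k^2\le s_k-s_{k+1}+O(\beta_k).$$
Lemma 1 now gives $M_n(e_k)^2\le M_n(e_k^2)\to0$. Thus, with $\delta_k=e_k+\beta_k$,
$$M_n(\delta_k)\to0,\qquad\|x_k-u_k\|+\|v_k-h_k\|+\|h_k-x_{k+1}\|=O(\delta_k). \tag{10}$$

*Step 3. Show that $M_{n_i}(x_k)\rightharpoonup p$, with $n_i\to\infty$, implies $p\in\Omega$.*

By (10) and Lemma 1(ii), the means $M_{n_i}$ of $u_k$, $x_{k+1}$, and $h_k$ also converge weakly to $p$. In particular $p\in C$. Below, to *average* an inequality is to apply $M_{n_i}$ and let $i\to\infty$. This removes $O(\delta_k)$ terms and bounded telescoping terms.

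(a) Let $q=Sp$. From $\|v_k-q\|\le\|u_k-p\|$ and (10) we get $\|x_{k+1}-q\|^2\le\|x_k-p\|^2+O(\delta_k)$, that is,
$$\|q-p\|^2\le\|x_k-q\|^2-\|x_{k+1}-q\|^2+2\langle x_k-p,q-p\rangle+O(\delta_k).$$
Averaging gives $q=p$, so $p\in\mathrm{Fix}(S)$.

(b) Let $q=J_\alpha(I-\alpha A)p$. Apply (5) with $v=v_k$, $\lambda=\lambda_k\ge a$, and $\mu=\alpha$. By (10),
$$\langle h_k-q,p-q\rangle\le\tfrac14\|p-q\|^2+O(\delta_k).$$
Averaging gives $\|p-q\|^2\le\frac14\|p-q\|^2$. So $q=p$, and $p\in(A+B)^{-1}0$.

(c) Let $y\in C$. By (7), (C4), and (10), $f(y,u_k)\le O(\delta_k)$. Since $f(y,\cdot)$ is convex and weakly lower semicontinuous, averaging gives $f(y,p)\le0$ for every $y\in C$. We finish with Minty's argument, as in [5, 6]. For $p_\varepsilon=\varepsilon y+(1-\varepsilon)p$ with $0<\varepsilon<1$,
$$0=f(p_\varepsilon,p_\varepsilon)\le\varepsilon f(p_\varepsilon,y)+(1-\varepsilon)f(p_\varepsilon,p)\le\varepsilon f(p_\varepsilon,y).$$
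Then (A3) gives $f(p,y)\ge0$, so $p\in\mathrm{EP}(f)$.

*Step 4. Show that $x_n\to z_0$ and $z_0\in\Omega$.*

Squaring (9), expanding the left side, and using $(1-t_n)^2\le1-t_n$, we find
$$s_{n+1}\le(1-t_n)s_n+\frac4{\overline\gamma}\,t_n\langle\omega-Vz_0,x_{n+1}-z_0\rangle .$$
Multiply by $\pi_n$ and sum. Since $\pi_n(1-t_n)=\pi_{n-1}$,
$$\pi_ns_{n+1}\le s_1+\frac4{\overline\gamma}(\pi_n-1)\big\langle\omega-Vz_0,\,M_n(x_{k+1})-z_0\big\rangle. \tag{11}$$
Choose $n_i\to\infty$ such that $s_{n_i+1}\to\limsup_ns_n$ and $M_{n_i}(x_k)$ converges weakly, say to $p$. By Step 3, $p\in\Omega$ and $M_{n_i}(x_{k+1})\rightharpoonup p$. Dividing (11) by $\pi_n$ and using (8), we obtain
$$\limsup_{n\to\infty}s_n\le\frac4{\overline\gamma}\langle\omega-Vz_0,p-z_0\rangle\le0 .$$
Hence $x_n\to z_0$. Finally, Lemma 1(i) shows that $z_0=p\in\Omega$. □

**Remark 4.** The proof uses none of the eight lemmas of [5]. The Lipschitz bound for $I-\beta_nV$ (see [3] and [5, Lemma 3]) is rederived in Step 2. Lemma 1 and Step 3(a) do the work of the recursion lemma and of demiclosedness. The following parts of the earlier proof have no counterpart here:

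- the estimate of $\|x_{n+2}-x_{n+1}\|$;
- the two lemmas on the dependence of resolvents on their parameters;
- the passage to a limiting step size;
- the proof that $ASu_n$ converges.

**Remark 5.** The last condition in (2) enters only through the last sum in the proof of Lemma 1. It may be replaced by Xu's condition $\beta_{n+1}/\beta_n\to1$ [19]. Indeed, $|t_{k+1}-t_k|\pi_k=|t_{k+1}/t_k-1|\,m_k$, so Lemma 1(i) applies to that sum.

**Corollary 6** ([5, Theorem 9]). *Let $S,A,B,f,V$ be as in Theorem 3, with $\Omega\ne\emptyset$ and $2\overline\gamma-1<L^2<2\overline\gamma$. Let $\omega,x_1\in C$ and $\{\alpha_n\}\subset(0,1)$, and assume (C2)–(C4) and (4). Then the sequence (3) converges strongly to a point of $\Omega$.*

*Proof.* A summable sequence in $(0,1)$ has supremum less than $1$. So (C1) holds and Theorem 3 applies. □

## 4. Applications

The two applications in [5] also hold without (4), and the mapping $S$ can be retained in both. In this section $S$ and $V$ are as in Theorem 3, and $\omega,x_1\in H$. The normal cone operator $N_C$ is maximal monotone with domain $C$, and all its resolvents equal $P_C$ [17].

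Consider first the variational inequality with solution set
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}=(A+N_C)^{-1}0 .$$

**Theorem 7.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, with $VI(C,A)\cap\mathrm{Fix}(S)\ne\emptyset$. Under (C1)–(C3), the sequence*
$$x_{n+1}=\beta_n\omega+(I-\beta_nV)\big[\alpha_nx_n+(1-\alpha_n)P_C(I-\lambda_nA)SP_Cx_n\big]$$
*converges strongly to a point of $VI(C,A)\cap\mathrm{Fix}(S)$.*

*Proof.* Take $B=N_C$, $f=0$, and $r_n=1$ in Theorem 3. Then $u_n=P_Cx_n$. □

Now let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $\mathrm{Sol}(g,C)$ be its set of minimizers.

**Theorem 8.** *Suppose $\mathrm{Sol}(g,C)\cap\mathrm{Fix}(S)\ne\emptyset$. Under (C1), (C2), and (C4), the sequence given by*
$$u_n=\operatorname*{arg\,min}_{y\in C}\Big\{g(y)+\frac{\|y-x_n\|^2}{2r_n}\Big\},\qquad x_{n+1}=\beta_n\omega+(I-\beta_nV)\big[\alpha_nx_n+(1-\alpha_n)Su_n\big]$$
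*converges strongly to a point of $\mathrm{Sol}(g,C)\cap\mathrm{Fix}(S)$.*

*Proof.* The bifunction $f(x,y)=g(y)-g(x)$ satisfies (A1)–(A4), and $\mathrm{EP}(f)=\mathrm{Sol}(g,C)$. The first line of (3) is the optimality condition for $u_n$. Apply Theorem 3 with $A=0$, $B=N_C$, and $\lambda_n=\alpha=1$. □
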